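# Unknown Linear Distribution Maps Can Prevent Sample Reuse: A Tight Lower Bound for Distributed Stochastic Optimization with Decision-dependent Distributions

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study non-convex distributed stochastic optimization in which each agent's data are shifted by an unknown linear function of the decision. The objectives are smooth, and the loss gradients have bounded mean norm and variance on the induced data. We show that a shift of arbitrarily small norm can hide the loss of a sample everywhere except near the point where it was drawn. Consequently, in every decision dimension $d\ge 33$, any algorithm that samples within a ball fixed in advance has worst-case expected squared gradient norm $\Omega(1/\sqrt K)$ after $K$ iterations. This holds even if it knows the losses and has unlimited computation and communication. The bound is tight, including its dependence on the number of agents and the activation period. With known shifts, the rate $\mathcal O(\ln K/K)$ is attainable in any fixed dimension. The hard instances have data of dimension polynomial in $K$ and losses that are steep away from the data, both of which the assumptions permit.**

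***Index Terms*—Decision-dependent distributions, location families, lower bounds, sample reuse, asynchrony.**

## I. Introduction

Data often react to the decisions fitted to them, as demand reacts to a price. When such data are spread over $n$ agents, one obtains the distributed stochastic optimization problem with decision-dependent distributions

$$\min_{x\in\mathbb R^d}F(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x):=\mathbf E_{\xi\sim\mathcal D_i(x)}[\ell_i(x;\xi)].\tag{1}$$

We consider location families: a sample from $\mathcal D_i(x)$ is $A_ix+\zeta$, where the matrix $A_i$ and the law of $\zeta$ are unknown.

Much of the recent work on such problems follows Perdomo et al. [2]. For location families, Miller et al. [3] estimate the matrix and minimize a plug-in objective, assuming smoothness and strong convexity. Jagadeesan et al. [4] obtain $\tilde{\mathcal O}(\sqrt K)$ regret without convexity, for losses that are Lipschitz in the data. Narang et al. [5] learn the matrix online and insert the estimate into the stochastic gradient. Deng, Gao and Liu [1] combine this adaptive gradient with asynchronous gradient tracking [6], [7]. For their method, DASYAGT, they state the rate $\mathcal O(\ln K/\sqrt K)$ for the expected squared gradient norm. They attribute the logarithm to learning the distribution map.

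Existing lower bounds do not say whether this rate can be improved. Arjevani et al. [8] show that finding an $\epsilon$-stationary point takes $\Omega(\epsilon^{-4})$ queries to a stochastic first-order oracle, in a dimension that grows with $1/\epsilon$. For exact gradients, Zhou et al. [9] prove $\Omega(\epsilon^{-2})$ for $d\ge7$, and Ou et al. [10] reach $d=6$ up to logarithms. In (1), however, an agent sees the sample itself and knows its loss function. For such access, the lower bound given in [8], [11] is only $\Omega(\epsilon^{-2})$. Farina and Perdomo [12] embed a first-order oracle in a decision-dependent problem by choosing the distribution map freely, which a location family does not allow.

There is a concrete reason to expect a faster rate. If $A_i$ is known, a sample $\xi$ drawn at $x$ yields the sample $\xi+A_i(x'-x)$ at every other point $x'$. Moreover, $A_i$ can be estimated with squared error $\mathcal O(1/K)$. We show that, under the assumptions of [1], this does not help in the worst case. The contributions are the following.

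- We show that a location family with a known loss and an arbitrarily small unknown matrix can imitate a local stochastic oracle (Proposition 1). This applies to finite families of sample functions that agree outside a ball, and to any prescribed number of samples drawn in any prescribed ball.
- For $d\ge33$, $n\ge2$ and large $K$, we prove the lower bound $\Omega\big(\sigma\sqrt{L\Delta T/(nK)}\big)$ for all algorithms that sample within a ball fixed in advance (Theorem 2). Here $\sigma^2$ is the gradient variance, $L$ the smoothness, $\Delta$ the initial gap and $T$ the activation period. The bound does not depend on the radius of the ball. The data dimension is polynomial in $K$.
- We match this bound, and we show that known matrices permit the rate $\mathcal O(\ln K/K)$ (Theorem 3). Thus only the logarithm can be removed from the rate stated in [1]. In fixed dimension $d\ge 33$, not knowing the map costs a factor of order at least $\sqrt K/\ln K$ in the worst case.

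Section II describes the problem class and the algorithms. Section III proves the lower bound, Section IV gives the upper bounds, and Section V concludes. The Appendix proves an auxiliary oracle bound.

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\mathbb B(x,r)$ for an open ball and $\mathbf e_j$ for a coordinate vector. The symbols $c,C$ denote positive absolute constants that may change between occurrences, and $C_d$ depends only on $d$. Unlike [1], we average the $f_i$ rather than sum them.

## II. Problem Class and Algorithms

Fix $L,\Delta,\delta,s>0$, $\sigma\ge0$ and $0<\alpha\le1$.

**Assumption 1** (Network and asynchronous model).

(i) The directed communication graph contains two spanning trees with a common root, one oriented away from the root and one towards it.

(ii) One agent wakes at each iteration, and every agent wakes in each window of $T\ge n$ iterations. Messages are delayed by at most $D$ iterations.

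**Assumption 2** (Objective function and gradient). Each $\ell_i$ is continuously differentiable. For all $i$ and $x$, with $\xi\sim\mathcal D_i(x)$:

(i) $\nabla f_i$ is $L$-Lipschitz, and $F(0)-\inf F\le\Delta$;

(ii) $\mathbf E\|\nabla_{x,\xi}\ell_i(x;\xi)\|\le\delta$;

(iii) $\mathbf E\|\nabla_{x,\xi}\ell_i(x;\xi)-\mathbf E\nabla_{x,\xi}\ell_i(x;\xi)\|^2\le\sigma^2$.

**Assumption 3** (Distribution map). $\mathcal D_i(x)$ is the law of $A_ix+\zeta$ with $\zeta\sim\mathcal P_i$. Here $A_i\in\mathbb R^{p\times d}$, $\|A_i\|_F\le\alpha$, and the covariance of $\mathcal P_i$ has trace at most $s^2$. Moreover,
$$\nabla f_i(x)=\mathbf E[\nabla_x\ell_i(x;\xi)+A_i^\intercal\nabla_\xi\ell_i(x;\xi)].$$

These are the assumptions of [1], with names given to the quantities that enter its bound. As there, the data dimension $p$ is unrestricted. Assumption 2 (ii) bounds the full gradient, whereas [1] states the bound for $\nabla_x\ell_i$ and uses it for $\nabla_\xi\ell_i$. Imposing both only strengthens a lower bound.

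**Definition 1.** An *algorithm* knows the constants, the graph and the functions $\ell_i$, but not $(A_i,\mathcal P_i)$. A waking agent may draw two samples at points of its choice, compute without limit, and send messages. After $K$ iterations the algorithm outputs a point $\hat x$. It is *$\Lambda$-bounded* if, on every instance satisfying the assumptions, with probability at least $9/10$ all its sampling points lie in $\mathbb B(0,\Lambda)$.

The radius $\Lambda$ may be any finite function of $K$ and the constants, but it may not be tuned to the losses. Some limit is needed for $A_i$ to be unknown in a real sense, because one sample at $t\mathbf e_j$ reveals the $j$-th column of $A_i$ up to $\mathcal O(1/t)$.

DASYAGT is $\Lambda$-bounded for some $\Lambda$ by Markov's inequality. Indeed, the expected norms of its iterates, probes and matrix estimates are bounded in terms of $K$, the step sizes and the constants. The time average studied in [1] corresponds to taking for $\hat x$ the network average at a uniformly random iteration. Our lower bound allows free communication, so it covers this criterion.

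## III. Lower Bound

Let $\mu$ be a law on a set of functions. The *local oracle* of radius $r$ for $\mu$ answers a query $x$ by drawing a fresh $g\sim\mu$ and returning the restriction of $g$ to $\mathbb B(x,r)$.

We begin with the main tool. Each sample carries a description of a whole function $g$, and the rows of $A$ serve as keys to that description. The keys cancel only for the part of $g$ near the sampling point. Hardt and Ullman [13] used encryption for a related purpose, to stop a learner from evaluating a known query outside its sample.

**Proposition 1.** *Let $\mathcal G$ be a finite set of $C^1$ functions on $\mathbb R^d$ that agree with a $C^1$ function $g_0$ outside $\mathbb B(0,R)$. Suppose they have at most $M$ distinct restrictions to each ball of radius $r$, where $r\le R$. Let $\{\mu_u\}$ be laws on $\mathcal G$, and let $\alpha,s,\Lambda>0$ and $Q\ge1$.*

*There exist a dimension $p\le(2QMR/r)^{C_d}$, a $C^1$ loss $\ell$, a random matrix $A$ with $\|A\|_F\le\alpha$ whose law does not depend on $u$, and laws $\mathcal P_{u,A}$ supported in $\mathbb B(0,s)$, with the following properties.*

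*(i) For every $u$ and $A$, one can couple $\zeta\sim\mathcal P_{u,A}$ with $g\sim\mu_u$ so that, for all $x\in\mathbb R^d$ and $\xi=Ax+\zeta$,*
$$\ell(x;\xi)=g(x),\qquad\nabla_x\ell(x;\xi)=\nabla g(x),\qquad\nabla_\xi\ell(x;\xi)=0.$$

*(ii) Consider an adaptive procedure that draws at most $Q$ samples $Ax+\zeta$ at points of $\mathbb B(0,\Lambda)$. There is a procedure making at most $Q$ queries to the local oracle of radius $r$ such that, for every $u$, the two outputs are within total variation distance $1/10$. The output law of the first procedure is averaged over $A$.*

*Proof.* By rescaling $x$ we may take $r=1$. The parameters $B,M_0\in\mathbb N$, $h\in(0,1/4]$ and $\lambda>0$ are fixed at the end.

*The loss.* Take points $x_1,\dots,x_N$ with $N\le C_d(R/h)^d$, and a smooth partition of unity $\chi_0,\dots,\chi_N$. We require $\operatorname{supp}\chi_j\subset\mathbb B(x_j,h)$ for $j\ge1$, and $\chi_0=0$ on $\mathbb B(0,R)$.

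Label the restrictions of members of $\mathcal G$ to $\mathbb B(x_j,h)$ by $0,\dots,M-1$, and let $m_j(g)$ be the label of $g$. Let $g_{jm}\in\mathcal G$ have label $m$, or be arbitrary if that label is unused.

Let $\iota$ be a smooth function equal to $1$ on $[-1/4,1/4]$ and to $0$ outside $(-1/2,1/2)$. Put $\vartheta(t)=\sum_{l\in\mathbb Z}\iota(M(t-l))$. Set $p=1+BN$, and write $\xi=\lambda\,(y_0,(y_{bj})_{1\le b\le B,\,1\le j\le N})$. Define

$$\ell(x;\xi)=\chi_0(x)g_0(x)+\sum_{b,j,m}\iota(y_0-b)\,\vartheta\Big(y_{bj}-\frac mM\Big)\,\chi_j(x)\,g_{jm}(x).\tag{2}$$

*The distribution map.* Fix a smooth density $\nu$ supported in the unit ball. Draw independent vectors $a_{bj}$ with $8Mh\,a_{bj}\sim\nu$, and let
$$Ax=\lambda\,\big(0,(a_{bj}^\intercal x)_{b,j}\big).$$

To generate $\zeta$, draw the following independently:

- a function $g\sim\mu_u$ and a uniform index $b^*\in\{1,\dots,B\}$;
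- uniform integers $k_{bj}\in\{1,\dots,M_0\}$;
- uniform phases $\varphi_{bj}\in[0,1)$ for $b\ne b^*$.

Let $\varphi_{b^*j}$ be the fractional part of $m_j(g)/M-a_{b^*j}^\intercal x_j$, and put $\zeta=\lambda\,(b^*,(k_{bj}+\varphi_{bj})_{b,j})$. A sample at $x$ then satisfies

$$y_0=b^*,\qquad y_{b^*j}\equiv\frac{m_j(g)}M+a_{b^*j}^\intercal(x-x_j)\pmod 1.\tag{3}$$

Part (i): If $x\in\operatorname{supp}\chi_j$, the last term in (3) is at most $1/(8M)$ in absolute value. Hence, for all $(x',\xi')$ in a neighborhood of $(x,\xi)$, only terms with $b=b^*$ and $m=m_j(g)$ survive in (2). Their factors $\iota$ and $\vartheta$ equal $1$. On that neighborhood,
$$\ell(x';\xi')=\chi_0(x')g_0(x')+\sum_j\chi_j(x')g_{j,m_j(g)}(x')=g(x').$$
This proves (i).

Part (ii): We modify the experiment in three steps.

First, the integer part of $y_{bj}$ equals $k_{bj}$ plus a shift. The shift is independent of $k_{bj}$ and has absolute value at most $2+\Lambda/h$. Replace every integer part by a fresh uniform element of $\{1,\dots,M_0\}$. Over $Q$ samples this costs at most $QBN(2+\Lambda/h)/M_0$ in total variation.

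Second, the fractional parts with $b\ne b^*$ are independent and uniform whatever $A$ and $x$ are, so they can be generated without $A$. A sample now depends on $A$ only through $(a_{b^*j})_j$. These vectors can be drawn when the index $b^*$ first occurs. An index occurs twice with probability at most $Q^2/B$. At this cost, we may let every sample use fresh vectors $a_{b^*j}$, independent of the past and of $x$.

Third, consider a cell with $\|x-x_j\|>1/2$. Since $\nu$ is smooth and compactly supported, its Fourier transform at $w$ is at most $C_d\|w\|^{-d-1}$ in absolute value. For $l\neq0$, the $l$-th Fourier coefficient of the law of $a_{b^*j}^\intercal(x-x_j)\bmod 1$ is therefore at most $C_d(Mh/|l|)^{d+1}$. This law is thus within $C_d(Mh)^{d+1}$ of the uniform law. Replace the fractional parts of all such $y_{b^*j}$ by independent uniform variables. The total cost is at most
$$C_dQN(Mh)^{d+1}\le C_dQR^dM^{d+1}h.$$

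In the resulting experiment, a sample depends on $g$ only through the labels $m_j(g)$ with $\|x-x_j\|\le1/2$. These labels are determined by the restriction of $g$ to $\mathbb B(x,1)$. So each sample can be generated from one oracle query, without knowledge of $u$.

Choose $B=\lceil30Q^2\rceil$, then $h=(C_dQR^dM^{d+1})^{-1}$ with $C_d$ large, and then $M_0$, so that each of the three costs is at most $1/30$. This gives the bound on $p$. Finally, choose $\lambda$ so small that $\|A\|_F\le\alpha$ and $\|\zeta\|<s$ always hold. □

To apply Proposition 1, we need a bound in fixed dimension for noisy oracles that reveal a whole neighborhood. The next lemma supplies one. Hidden descending paths in fixed dimension appear in [9], [10], and masking by Bernoulli variables is due to [8]. We do not try to minimize the dimension.

**Lemma 1.** *There are absolute constants $c_1,C_1,\kappa_0>0$ such that the following holds for $\kappa\ge\kappa_0$ and $0<q\le1$. There is a finite set $\mathcal G$ of $C^1$ functions on $\mathbb R^{33}$ that agree with one $C^1$ function outside $\mathbb B(0,3\kappa)$ and have at most $\kappa^{C_1}$ restrictions to each unit ball. There are also finitely many laws $\mu_u$ on $\mathcal G$, with means $G_u=\mathbf E_{g\sim\mu_u}g$, such that:*

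*(i) $\nabla G_u$ is $C_1$-Lipschitz, and $G_u(0)-\inf G_u\le C_1\kappa$.*

*(ii) For all $x$, $\mathbf E\|\nabla g(x)\|\le C_1\kappa^{4/9}$ and $\mathbf E\|\nabla g(x)-\nabla G_u(x)\|^2\le C_1(1-q)/q$.*

*(iii) If $u$ is uniformly random, every procedure making at most $c_1\kappa/q$ queries to the local oracle of radius $1$ outputs $\hat x$ with $\|\nabla G_u(\hat x)\|\ge c_1$, with probability at least $3/4$.*

*Proof.* See the Appendix. □

We first bound the number of samples needed by a single agent.

**Theorem 1.** *Let $n=1$ and $d\ge33$. There are an absolute constant $c_2>0$ and $\epsilon_0=\epsilon_0(L,\Delta,\delta)>0$ such that, for every $0<\epsilon\le\epsilon_0$ and every $\Lambda<\infty$, some loss $\ell$ has the following property. For every $\Lambda$-bounded algorithm that draws at most*
$$Q=c_2\,\frac{L\Delta(\sigma^2+\epsilon^2)}{\epsilon^4}$$
*samples, there is a pair $(A,\mathcal P)$ satisfying Assumptions 2 and 3 for which $\|\nabla F(\hat x)\|\ge\epsilon$ with probability at least $1/2$. The data dimension is at most $Q^C$.*

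*Proof.* We may take $d=33$, since the loss and the matrix can ignore further coordinates. Put
$$\epsilon_1=\frac\epsilon{c_1},\qquad L_1=\frac L{C_1},\qquad\kappa=\frac{L_1\Delta}{C_1\epsilon_1^2},\qquad q=\frac{C_1\epsilon_1^2}{\sigma^2+C_1\epsilon_1^2}.$$
Replace each function $g$ in Lemma 1 by $x\mapsto(\epsilon_1^2/L_1)\,g(L_1x/\epsilon_1)$. The means are then $L$-smooth with gap at most $\Delta$, and the gradient variance is at most $\sigma^2$. The mean gradient norm is at most $C_1\epsilon_1\kappa^{4/9}$, which tends to $0$ with $\epsilon$. For small $\epsilon_0$, this is at most $\delta$, and $\kappa\ge\kappa_0$. For small $c_2$, we have $Q\le c_1\kappa/q$.

Apply Proposition 1 with $r=\epsilon_1/L_1$. By part (i), every instance $(\ell,A,\mathcal P_{u,A})$ satisfies Assumptions 2 and 3, and its objective is the rescaled $G_u$. The bound on $p$ follows because $M$ and $R/r$ are polynomial in $\kappa$, and $\kappa\le CQ$.

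Stop the algorithm, with output $0$, if it tries to sample outside $\mathbb B(0,\Lambda)$. This changes its output with probability at most $1/10$. By Proposition 1 (ii) and Lemma 1 (iii), the probability that $\|\nabla F(\hat x)\|\ge\epsilon$, averaged over $(u,A)$, is at least $3/4-1/10-1/10>1/2$. Some pair $(u,A)$ attains at least this average. □

The case $\sigma=0$ shows the effect most plainly. If $A$ is known, one sample almost surely determines $\nabla F$ everywhere. If $A$ is unknown, $\Omega(L\Delta/\epsilon^2)$ samples are needed, however small $\alpha$ is.

We can now state the lower bound for networks.

**Theorem 2.** *Let $d\ge33$, $n\ge2$ and $\sigma>0$, and fix a graph satisfying Assumption 1 (i). For all sufficiently large $K$, every $\Lambda<\infty$ and every $\Lambda$-bounded algorithm, there is an instance satisfying Assumptions 1–3, with $p\le K^C$, such that*

$$\mathbf E\|\nabla F(\hat x)\|^2\ge c\,\sigma\sqrt{\frac{L\Delta T}{nK}}.\tag{4}$$

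*The threshold on $K$ does not depend on $\Lambda$. The bound holds even if all agents share their samples instantly.*

*Proof.* Give agents $1,\dots,n-1$ the same instance from Theorem 1, with objective $f$, and wake each of them once per $T$ iterations. Give agent $n$ the zero loss, constant data and all remaining iterations. Then $F=\frac{n-1}nf$.

For $K\ge T$, the network draws at most $4nK/T$ informative samples. Regard it as one algorithm, and apply Theorem 1 with $\epsilon^4=c_2L\Delta\sigma^2T/(4nK)$. This gives $\mathbf E\|\nabla F(\hat x)\|^2\ge\epsilon^2/8$. □

On these instances the correction $A_i^\intercal\nabla_\xi\ell_i$ is zero. The matrix is therefore not needed to compute a gradient at the sampling point. It is needed to move a sample elsewhere, and this requires far more accuracy than the samples provide.

## IV. Upper Bounds

We now show that (4) is tight and that it fails when the matrices are known. The methods are standard: minibatch gradient descent over spanning trees, as in [14], and the median-of-means estimator of [15].

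**Theorem 3.** *Suppose that Assumptions 1–3 hold and that $K$ is sufficiently large. Below, $C'$ depends on $d,n,T,D$ and the constants in the assumptions, but not on $p$ or $K$.*

*(i) For $\Lambda=2+20K\delta/L$, some $\Lambda$-bounded algorithm satisfies*
$$\mathbf E\|\nabla F(\hat x)\|^2\le10\,\sigma\sqrt{\frac{L\Delta T}{nK}}+\frac{C'}K.$$

*(ii) If each agent knows its matrix $A_i$, some algorithm that samples only at $0$ satisfies*
$$\mathbf E\|\nabla F(\hat x)\|^2\le \frac{C'\ln K}K.$$

*Proof.* Both algorithms start at $x_0=0$ and use the last $K/2$ iterations for $R$ rounds. In a round, the root broadcasts $x_t$, and each agent estimates $\nabla f_i(x_t)$. The estimates are summed towards the root, which takes a step of size $1/L$ along their negative average. If each agent draws $b$ samples, a round lasts at most $bT+P$ iterations, where $P=2n(T+D+1)$.

Write $x_{t+1}=x_t-(\nabla F(x_t)+e_t)/L$. By smoothness,
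$$F(x_{t+1})\le F(x_t)-\frac{\|\nabla F(x_t)\|^2-\|e_t\|^2}{2L}.$$
Hence, for every $R'\le R$,

$$\sum_{t<R'}\|\nabla F(x_t)\|^2\le2L\Delta+\sum_{t<R'}\|e_t\|^2.\tag{5}$$

The output is $x_t$ for a uniformly random $t<R$.

Part (i): In the first $K/2$ iterations, each agent samples at $0,\mathbf e_1,\dots,\mathbf e_d$ in turn. It estimates the columns of $A_i$ by differences of sample means, and projects the result onto the unit Frobenius ball. This gives $\hat A_i$ with $\mathbf E\|\hat A_i-A_i\|_F^2\le C'/K$.

In each round, agent $i$ averages $\nabla_x\ell_i+\hat A_i^\intercal\nabla_\xi\ell_i$ over $b$ fresh samples. Each term has conditional variance at most $2\sigma^2$ and bias at most $\delta\|\hat A_i-A_i\|_F$. Thus $\mathbf E\|e_t\|^2\le2\sigma^2/(nb)+C'/K$.

Take $b=1+\lfloor\sigma\sqrt{K/(nTL\Delta)}\rfloor$. For large $K$ there is time for $R\ge K/(4(bT+P))$ rounds, and (5) gives the bound. Since $\mathbf E\|x_{t+1}-x_t\|\le\sqrt2\,\delta/L$, Markov's inequality shows that the algorithm is $\Lambda$-bounded.

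Part (ii): Each agent first draws $m=\lfloor K/(2T)\rfloor$ samples $\zeta$ at $0$. For any fixed $x$, evaluate $\nabla_x\ell_i+A_i^\intercal\nabla_\xi\ell_i$ at the points $(x;A_ix+\zeta)$. The resulting vectors are independent, with mean $\nabla f_i(x)$ and variance at most $2\sigma^2$.

Split them into $k$ groups of size $\lfloor m/k\rfloor$, and put $\rho=4\sigma\sqrt{k/m}$. By the inequalities of Chebyshev and Hoeffding, more than half of the group means lie within $\rho$ of $\nabla f_i(x)$, except with probability $e^{-k/8}$. In that case, any group mean that lies within $2\rho$ of more than half of the group means has error at most $3\rho$. The agent reports such a mean, or $0$ if there is none.

Take $k=\lceil Cd\ln(nK)\rceil$. With probability at least $1-K^{-3}$, the error bound holds for all agents and all points of $K^{-1}\mathbb Z^d\cap\mathbb B(0,K)$. Run $R=\lfloor K/(2P)\rfloor$ rounds with these estimates, rounding the iterates to this lattice. Output $0$ if an iterate leaves the ball.

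On the good event, $\|e_t\|^2\le C'\ln K/K$ while the iterates remain in the ball. By (5) and the Cauchy–Schwarz inequality, their path has length at most $C'\sqrt{K\ln K}<K$. So they never leave, and (5) gives the claimed bound on this event. On the bad event, $\|\nabla F(\hat x)\|\le\sqrt{2L\Delta}+LK$, which contributes at most $C'/K$. □

Under the hypotheses of Theorem 2, and for $\Lambda\ge2+20K\delta/L$, the minimax rate is therefore $\Theta\big(\sigma\sqrt{L\Delta T/(nK)}\big)$. The algorithm in part (i) uses the spanning trees explicitly, which DASYAGT does not.

None of our proofs relies on [1, Theorem 1]. As printed, that theorem indexes the learning rate $\nu_k$ by the global counter. Under round-robin activation, the mean error of the matrix estimates then decays only like $k^{-2/n}$, so its estimate (26) needs local counters when $n>4$.

## V. Conclusion

Under the assumptions used for DASYAGT, the exponent $1/2$ is optimal among $\Lambda$-bounded algorithms in every dimension $d\ge33$. In fixed dimension, this slow rate is caused by the unknown distribution map, since known matrices give $\mathcal O(\ln K/K)$. Our example needs a data dimension that grows with $K$ and a loss that is steep away from the data. It does not cover losses that are globally Lipschitz in the data with a fixed constant. We leave open whether the same separation holds for a fixed data dimension.

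## Appendix: Proof of Lemma 1

Write $x=(\tau,v)\in\mathbb R\times\mathbb R^{32}$, and think of $\tau$ as time. The objective decreases with $\tau$ at the bottom of a narrow well that follows a hidden path, and it increases with $\tau$ outside. A deep well must be wide in order to be smooth. We therefore store the accumulated depth in nested wells with flat bottoms, each of which hides the next smaller one.

### A. Construction

Let $\phi(t)$ equal $0$ for $t\le0$, $2t^2$ on $[0,\frac12]$, $1-2(1-t)^2$ on $[\frac12,1]$, and $1$ for $t\ge1$. Then $0\le\phi'\le2$, $\phi'$ is $4$-Lipschitz, and $\min(\phi,1-\phi)\le\phi'/4$.

*Scales.* Let $r_*$ be a sufficiently large absolute constant. Put
$$r_J=\kappa^{2/3},\qquad r_{j+1}=r_j^{6/5},\qquad H_j=r_j^{3/2},$$
where $J$ is chosen so that $r_*\le r_0<r_*^{6/5}$. For large $\kappa_0$ we have $J\ge2$. Note that $H_J=\kappa$, $H_{j+1}=r_j^{9/5}$ and $r_{j+1}\ge30r_j$. In Parts A–C, the constants $C$ do not depend on $r_*$.

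*Blocks.* A block of level $j$ is a time interval of length $H_j$. A block of level $0$ is a pause. For $1\le j\le J$, a block of level $j$ consists of, in order:

1. an *opening*;
2. $m_j$ repetitions of a *move* followed by a block of level $j-1$;
3. a last move;
4. a *closing*.

The moves and the closing each last $r_{j+1}$. We take
$$m_j=\Big\lfloor\frac{H_j-3r_{j+1}}{H_{j-1}+r_{j+1}}\Big\rfloor\ge(1-5r_j^{-1/20})\frac{H_j}{H_{j-1}}.\tag{6}$$
The opening takes the remaining time, which is at least $r_{j+1}$. The *root* is a block of level $J$ occupying $[0,\kappa]$. The *phases* are the openings, closings, pauses and halves of moves, together with $(-\infty,0]$ and $[\kappa,\infty)$. Within a bounded phase, $t\in[0,1]$ denotes the elapsed fraction.

*The path.* The center $y(\tau)\in\mathbb R^{32}$ starts at $0$ and changes only during moves. The *entry* of a block is the value of $y$ at its start.

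Each move of a level-$j$ block with entry $a$ has an *offset* $U\in\mathbb Z^{32}\cap[-r_{j+1},r_{j+1}]^{32}$, and it takes $y$ to $a+U$. Its first half changes the first 16 coordinates, and its second half changes the last 16. Both halves interpolate with $\phi(t)$. The index $u$ is the list of all offsets, so a uniform $u$ has independent uniform offsets. The final position $e=y(\kappa)$ is the last offset of the root.

During a move of a level-$j$ block, $\|y'\|\le C$ and $\|y''\|\le C/r_{j+1}$. Throughout the block,

$$\|y(\tau)-a\|\le\sqrt{32}\,(r_{j+1}+r_j+\dots)\le6r_{j+1}.\tag{7}$$

*Wells.* For $0\le j<J$, let
$$b_j(v;a,w)=1-\phi\Big(\frac{\|v-a\|-w}{r_j}\Big),\qquad N_j(\tau,v)=b_j(v;y(\tau),0).$$
We call $N_j$ the *narrow* well. Put $B_0=N_0$. For $j\ge1$, put $B_j=N_j$ outside the level-$j$ blocks. Inside such a block with entry $a$, let $W_j=b_j(v;a,7r_{j+1})$ be the *wide* well, and put

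$$B_j=\begin{cases}b_j(v;a,7r_{j+1}\phi(t))&\text{in the opening},\\ (1-\phi(t))W_j+\phi(t)N_j&\text{in the closing},\\ W_j&\text{in between.}\end{cases}$$

By (7),

$$B_j(\tau,v)=0\quad\text{if }\|v-y(\tau)\|\ge14r_{j+1}.\tag{8}$$

Since $14r_j<r_{j+1}$, the flat bottom of $W_j$ contains the supports of $N_j$ and of all lower wells. Likewise, all wells are supported in $\|v\|\le7r_{J+1}$.

*Depths.* Let $\beta_0=0$ and $\beta_J(\tau)=\tau$. For $0<j<J$, let
$$\beta_j(\tau)=\sum_{[\tau_0,\tau_1]}(\tau-\tau_0)\,\phi\Big(1+\frac{\tau-\tau_0}{r_{j+1}}\Big)\phi\Big(1+\frac{\tau_1-\tau}{r_{j+1}}\Big),$$
where the sum runs over the level-$j$ blocks. The summands have disjoint supports, because each block is flanked by moves of length $r_{j+2}$. Hence $\beta_j'=1$ on every level-$j$ block. Put
$$V_j=5H_{j+1}+2\beta_{j+1}-2\beta_j,\qquad\chi(\tau)=\phi\Big(2+\frac\tau{r_{J+1}}\Big)\phi\Big(1+\frac{\kappa-\tau}{r_{J+1}}\Big).$$

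*The functions.* Let $\psi(v)=\sqrt{1+\|v\|^2}/10$ and $\Phi(t)=\int_{-\infty}^t\phi$. Define
$$g_0(\tau,v)=\tau+\Phi(\psi(v)-2\tau),\qquad\Psi_j=\chi V_jB_j.$$
Let $z_0,\dots,z_{J-1}$ be independent Bernoulli variables with means $q_j=\min\{1,qr_j^{5/3}\}$. The law $\mu_u$ is that of
$$g=g_0-\sum_{j<J}\frac{z_j}{q_j}\Psi_j,\qquad\text{so that}\qquad G_u=g_0-\sum_{j<J}\Psi_j.$$
The set $\mathcal G$ consists of these functions for all $u$ and $z$. They agree with $g_0$ outside $\mathbb B(0,3\kappa)$.

Each phase is longer than $2$, so a unit ball meets at most two phases. On one phase, $g$ is determined by $z$ and by at most two offsets of each level. The number of restrictions to a unit ball is therefore at most $\big(2^J\prod_{j\le J}(3r_{j+1})^{64}\big)^2\le\kappa^C$.

### B. Proof of (i) and (ii)

The function $b_j$ is $C^1$ in $(v,a,w)$ for $w\ge0$. Its gradient is bounded by $C/r_j$ and is $C/r_j^2$-Lipschitz. The tangential second derivative is bounded because $\phi'((\|v-a\|-w)/r_j)\le4\|v-a\|/r_j$.

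Wherever $y$ and $w$ enter $B_j$, their speed is at most $C$ and their acceleration is at most $C/r_j$. The same bounds on the gradient therefore hold for $B_j$, including in the closing. The pieces join in a $C^1$ manner, since $\phi'(0)=\phi'(1)=0$.

For $0<j<J$, we have $-r_{j+1}\le\beta_j\le H_j+r_{j+1}$, $|\beta_j'|\le CH_j/r_{j+1}$ and $|\beta_j''|\le CH_j/r_{j+1}^2$. Thus, on the support of $\chi$,

$$4r_j^{9/5}\le V_j\le8r_j^{9/5},\qquad|V_j'|\le Cr_j^{4/5},\qquad|V_j''|\le Cr_j^{-1/5}.\tag{9}$$

It follows that $0\le\Psi_j\le8H_{j+1}$, that $\|\nabla\Psi_j\|\le Cr_j^{4/5}$, and that $\nabla\Psi_j$ is $Cr_j^{-1/5}$-Lipschitz. The function $g_0$ has a bounded Lipschitz gradient, and it satisfies $g_0\ge-1/4$ and $g_0(0)\le1$. Summing over $j$ proves (i).

For (ii), we have $\mathbf E\|\nabla g\|\le Cr_{J-1}^{4/5}=C\kappa^{4/9}$, and
$$\mathbf E\|\nabla g-\nabla G_u\|^2\le C\sum_j\frac{1-q_j}{q_j}\,r_j^{8/5}\le C\,\frac{1-q}q\sum_jr_j^{-1/15}\le C\,\frac{1-q}q.$$

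### C. Location of the stationary points

We claim that

$$\|\nabla G_u(\tau,v)\|\ge c\quad\text{unless }\tau>\kappa\text{ and }\|v-e\|\le r_{J-1}.\tag{10}$$

We have $\partial_\tau g_0=1-2\phi(\psi-2\tau)\le1$ and $\nabla_vg_0=\phi(\psi-2\tau)\nabla\psi$. Since $\|\nabla\psi\|\ge1/15$ for $\|v\|\ge1$,

$$\partial_\tau g_0\ge1-30\|\nabla_vg_0\|\quad\text{if }\|v\|\ge1\text{ or }\tau\ge1.\tag{11}$$

If $\tau>\kappa$ and $\|v-e\|>r_{J-1}$, then $G_u=g_0$ locally, and (11) applies. If $\tau\le-1/2$, then $\partial_\tau g_0=-1$, the wells are static, and each $\chi V_j$ is nondecreasing. Hence $\partial_\tau G_u\le-1$ in that case.

It remains to treat $-1/2\le\tau\le\kappa$, where $\chi=1$. Let $l\ge1$ be the smallest level of a block containing $\tau$, with $l=J$ if $\tau<0$. The wells below level $l$ are narrow, and those above level $l$ are wide and static. Since $\beta_j'=1$ for $j\ge l$,

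$$V_j'=0\quad(j\ge l),\qquad\sum_{j<l}V_j'=2.\tag{12}$$

Put $\gamma=\|\nabla_vG_u(\tau,v)\|$, and assume $\gamma\le1$. Consider the $v$-gradients of $g_0$ and of the terms $-V_jB_j$, with a closing well split into its two parts. The nonzero ones all point in the same direction, for three reasons.

- The wall of a wide well is disjoint from the supports of the wells inside it.
- Narrow and opening wells all have center $y(\tau)$.
- For $\tau\ge r_{J+1}$, $\nabla_vg_0$ vanishes on the supports of all wells. For earlier $\tau$, all wells are narrow and, like $\psi$, centered at $0$.

So the norms of these gradients sum to $\gamma$.

A narrow or opening well satisfies $|\partial_\tau B_j|\le C\|\nabla_vB_j\|$. Together with (12), this gives

$$\partial_\tau G_u=\partial_\tau g_0-\sum_{j<l}V_j'N_j+\Gamma+\mathcal O(\gamma).\tag{13}$$

Here $\Gamma=V_l\,\phi'(t)(W_l-N_l)/r_{l+1}\ge0$ in a closing of level $l<J$, and $\Gamma=0$ otherwise. By (9) and $\min(\phi,1-\phi)\le\phi'/4$,

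$$\sum_{j<l}|V_j'|\min(N_j,1-N_j)\le C\sum_{j<l}V_j\|\nabla_vN_j\|\le C\gamma.\tag{14}$$

Let $\rho=\|v-y(\tau)\|$. There are two cases.

*Case $\rho>r_{l-1}/2$.* Here $N_j\le1/2$ for all $j<l$. Inequality (11) applies, because $\|v\|=\rho\ge1$ when $\tau<1$. By (13) and (14), $\partial_\tau G_u\ge1-C\gamma$.

*Case $\rho\le r_{l-1}/2$.* Whenever $j<l$ and $\rho\le r_j/2$, we have
$$\gamma\ge V_j\|\nabla_vN_j\|=4V_j\rho/r_j^2.$$
Hence $\rho\le\gamma r_j^{1/5}$, which is at most $r_{j-1}/2$ if $j\ge1$. By downward induction, $\rho\le\gamma r_0^{1/5}$. Thus $N_j\ge1/2$ for all $j<l$, and
$$\Gamma\le Cr_l^{-7/5}\rho^2\le C\gamma.$$
By (12)–(14), $\partial_\tau G_u\le-1+C\gamma$.

In both cases $|\partial_\tau G_u|\ge1-C\gamma$, which proves (10).

### D. Proof of (iii)

Now $r_*$ is fixed, and constants may depend on it. Call the level-1 blocks *leaves*. By (6), there are $m_2\cdots m_J\ge c\kappa$ leaves. A level-$j$ block contains at most $H_j$ of them. For a block $\mathcal B$, let $\mathcal B^+$ be $\mathcal B$ together with the half-move that follows it. For the root, let $\mathcal B^+=[0,\infty)$.

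We give the procedure extra information from which every oracle answer can be computed. At any moment there is a *current leaf*, initially the first one. The offsets of all moves before it are revealed. The vector $z$ is revealed after each query is chosen, and so are the outcomes of the tests described next.

Let $(\tau,v)$ be a query. Treat the one or two phases $I$ met by its unit ball in time order, and stop at the first *hit*, as defined below.

If $I$ precedes the current leaf, the answer on $I$ is already determined. Otherwise, let $\mathcal B$ be the smallest block that contains the current leaf and satisfies $I\subset\mathcal B^+$. Let $j$ be its level and $a$ its entry, which is known. On $I$, the wells above level $j$ are wide and have known centers. So the answer on $I$ is determined if $z_i=0$ for all $i\le\min\{j,J-1\}$. If not, we make a *test of level $j$*.

For $j=1$, every test is a hit, and we put $\theta_1=1$.

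For $j\ge2$, the phase $I$ comes after $\mathcal C^+$, where $\mathcal C$ is the level-$(j-1)$ block containing the current leaf. Among the moves of $\mathcal B$ itself, consider the last one whose second half starts no later than $I$. Its offset $U$ is unrevealed. Throughout $I$, one group of 16 coordinates of $y$, determined by $I$, stays within $6r_j$ of the same coordinates of $a+U$. To see this, consider the possible positions of $I$.

- In the second half of that move, the first 16 coordinates agree exactly.
- In the level-$(j-1)$ block that follows, (7) applies.
- In the first half of the next move, the last 16 coordinates do not change.
- If the move is the last one of $\mathcal B$, the last 16 coordinates agree exactly for the rest of $\mathcal B^+$.

The only unknown terms on $I$ involve $N_j$ and the wells below level $j$. By (8), they vanish on the query ball in this phase unless the chosen 16 coordinates of $v-a-U$ have norm at most $21r_j$. The test asks whether this condition holds. It is a question of the form "is $U\in S$?", where $S$ is a known set of prior probability at most
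$$\theta_j=(43r_j/r_{j+1})^{16}=43^{16}r_j^{-16/5}.$$
The test is a hit if the answer is yes, or if it is test number $\lceil1/(2\theta_j)\rceil$ of this offset. If it is not a hit, the answer on $I$ is determined.

After a hit, the current leaf becomes the first leaf after $\mathcal B$. If there is none, all leaves count as passed and all offsets are revealed. Both phases of the query then precede the current leaf, or all offsets are known, so the whole answer is determined. A hit of level $j$ passes at most $H_j$ leaves.

Given the history, the unrevealed offsets are independent. Each is uniform on its range minus the sets of its failed tests, and at least half of the range remains. For $j\ge2$, a test therefore answers yes with conditional probability at most $2\theta_j$. Each hit of the other kind uses up at least $1/(2\theta_j)$ tests. Hence, for every $j$, the expected number of level-$j$ hits is at most $4\theta_j$ times the expected number of level-$j$ tests.

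Each query has at most two possible tests, and their levels are fixed before $z$ is drawn. A possible test of level $j$ is made with probability at most $\sum_{i\le j}qr_i^{5/3}\le2qr_j^{5/3}$. In $Q$ queries, the expected number of leaves passed is therefore at most
$$16\,Qq\max_{1\le j\le J}\theta_j\,r_j^{5/3}H_j\le CQq,$$
because $\frac53+\frac32<\frac{16}5$ and $r_1$ is bounded by an absolute constant.

Let $Q\le c_1\kappa/q$ with $c_1$ small. By Markov's inequality, all leaves are passed with probability at most $1/8$. Otherwise $e$ is unrevealed, and it is uniform on at least half of its range. The $v$-component of the output is then within $r_{J-1}$ of $e$ with conditional probability at most $C(r_{J-1}/r_{J+1})^{32}$. This is at most $1/8$ for large $\kappa_0$. Together with (10), this proves (iii). □
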